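# Limits of Cluster Identification Using Minimum Spanning Trees in a Poisson Background

Claude

*Autonomous unpublished manuscript*

Olman, Xu and Xu look for dense clusters in noise by listing the data in the order of Prim's algorithm and inspecting the valleys of the edge-distance plot. We ask how much of the evidence for a faint cluster survives this reduction. Our model is a unit-intensity Poisson background of volume $n$ in a fixed dimension $d\ge2$. On a connected region of fixed shape and volume $c\log n$, the intensity is raised to a fixed $\lambda>1$. The threshold for the full data is $ch=1$, where $h=\lambda\log\lambda-\lambda+1$. We prove that rules judging clusters of size $o(n)$ one at a time have the sharp threshold $c\theta h=1$, where $\theta<1$ is the continuum percolation probability at $\lambda$ times the critical intensity. The same threshold is sharp for arbitrary tests on a plot of the volumes searched by Prim's algorithm. The edge-distance plot is strictly worse: for some $c$ beyond this threshold, no test can tell it from noise. Counting the near neighbors of each cluster restores the threshold $ch=1$.

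## 1 Introduction

Olman, Xu and Xu [1] proposed a framework for extracting dense clusters from a uniform background. Prim's algorithm for the minimum spanning tree (MST) turns the data into a string. Every cluster becomes a substring, and appears as a valley when the edge distances are plotted along the string. The user then keeps or discards each cluster by a condition suited to the problem.

This representation preserves the clusters. Does it also preserve the evidence that a cluster is real? If it does not, then some detectable regions will be missed however well the user's condition is chosen.

The closest earlier results concern particular statistics. Hartigan [2] and Penrose [3] related percolation to the fraction of a dense region's points that single linkage collects. Arias-Castro and Grimmett [4] analyzed two percolation tests on a lattice, and found them weaker for cubes than the scan statistic, whose optimal thresholds are known in related models [5,6]. Galluccio et al. [7] gave an approximate null model for the edge-distance plot, and Wieland et al. [8] scored MST clusters by the area they cover. We know of no earlier sharp threshold over all conditions on clusters, or over all tests on a plot.

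Our results are summarized below, for the model of the abstract. Here $\kappa=\kappa(d,\lambda)$ is a positive constant.

| What the procedure reads | Result |
|---|---|
| All the data, or each cluster with its near neighbors | threshold $ch=1$ |
| One cluster of size $o(n)$ at a time | threshold $c\theta h=1$ |
| The whole volume plot (Definition 2) | threshold $c\theta h=1$ |
| The whole edge-distance plot | no detection if $c(\theta h-\kappa)<1$ |

The factor $\theta$ has a simple source. A fraction $\theta$ of the region links up before the background does, and forms one valley. The remaining points are scattered along the string. The main work is to prove that no test on either plot can use them.

## 2 Linear Representations *versus* Swept Volumes

Let $\Lambda\subset\mathbb R^d$ be the cube of volume $n$ centered at $0$. Let $D\subset\Lambda$ be a finite set with distinct pairwise distances. Write $B(T,\rho)$ for the part of $\Lambda$ within distance $\rho$ of $T$. An *$r$-component* is a component of the graph joining points at distance at most $r$.

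For $C\subseteq D$, let $\beta(C)$ be the length of the longest edge in the MST of $C$, and let $\delta(C)$ be the distance from $C$ to $D\setminus C$.

**Definition 1:** $C$ is a *cluster* if $\beta(C)<\delta(C)$. □

The condition in [1] is that, however $C$ is split in two, the point nearest to one part lies in the other. Definition 1 clearly implies this. If $\beta>\delta$, cutting the longest edge violates it. So the two conditions agree, and the clusters are the $r$-components for all $r$. As in [1], two clusters are nested or disjoint, and Prim's algorithm lists each cluster consecutively from any starting point.

**Definition 2:** Let $x_1$ be the data point nearest to $0$, and let $U_1=B(0,|x_1|)$. Given $T_i=\{x_1,\dots,x_i\}$ and $U_i$, increase $\rho$ until $U_i\cup B(T_i,\rho)$ meets a new point $x_{i+1}$. Call this radius $w_{i+1}$ and this set $U_{i+1}$. We call the process the *sweep*. The *edge-distance plot* is $(w_i)_{i\ge2}$. The *volume plot* is $(s_i)_{i\ge1}$, where $s_i=\operatorname{vol}(U_i\setminus U_{i-1})$ and $U_0=\emptyset$. □

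The points are selected in Prim's order. After the last point, a final step sweeps the rest of $\Lambda$. We also use sweeps started at a data point $x$, with $U_1=\{x\}$.

Part (a) below applies the idea of statistically equivalent blocks [9], which Cucala [10] used with a different ordering. We use the Mecke formula and the Harris inequality for Poisson processes [11] throughout.

**Theorem 1:** Let $D$ be Poisson with a bounded positive intensity $\nu$. Stop the sweep at a stopping time, possibly in the middle of a step, with selected set $T$ and swept set $U$.

(a) Given the history, $D\setminus T$ is Poisson with intensity $\nu$ on $\Lambda\setminus U$. If $\nu\equiv1$, the partial sums of the volume plot form a unit-rate Poisson process on $[0,n]$.

(b) If $\nu$ is multiplied by $\mu$ on a set $S$, the likelihood ratio of the history is $\mu^{|T\cap S|}\exp(-(\mu-1)\int_{U\cap S}\nu)$. This is a martingale of mean one.

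(c) If $C=\{x_i,\dots,x_j\}$ is a cluster, then $s_{i+1}+\dots+s_j\le\operatorname{vol}B(C,\beta(C))$.

**Proof:** A given history occurs exactly when $D\cap U=T$. By the Mecke formula, it has density $e^{-\int_U\nu}\prod_{x\in T}\nu(x)$, and it leaves the law outside $U$ unchanged. This proves (b) and the first claim of (a).

The swept volume is continuous in $\rho$. So for $\nu\equiv1$, the next step sweeps more than $s$ with conditional probability $e^{-s}$, for $s<n-\operatorname{vol}U_i$. This completes (a).

In (c), the edges $w_{i+1},\dots,w_j$ are at most $\beta(C)$. The points before $x_i$, if any, have already been swept to radius $w_i>\beta(C)$. Hence $U_j\setminus U_i\subseteq B(C,\beta(C))$. □

## 3 Minimum Spanning Trees *versus* a Planted Region

Fix $d\ge2$, $\lambda>1$ and $c>0$. Fix a bounded connected open set $A_0$ of volume 1 whose boundary has volume zero. Put $v=c\log n$ and $A=a+v^{1/d}A_0$.

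Under $P$, with expectation $E$, the set $D$ is Poisson with intensity 1. Under $P_a$, it is the union of such a background $D^0$ and an independent Poisson set $D^1$ of intensity $\lambda-1$ on $A$. Let $\bar P$ be the average of $P_a$ over $a\in\frac12\Lambda$. Discarding a vanishing fraction of locations, we assume $|a|>(\log n)^4$.

"Whp" means with probability tending to 1 as $n\to\infty$, uniformly in $a$. Two laws are *indistinguishable* if their total variation distance tends to 0.

Let $r_c$ be the critical radius for percolation at intensity 1. Let $\theta_r$ be the probability that a point added to a Poisson process of intensity $\lambda$ lies in an infinite $r$-component. Put $\theta=\theta_{r_c}\in(0,1)$. We need three published facts ([12], Chapters 9–10, and [13]).

- **(P1)** At subcritical parameters, the diameter of the component of an added point has an exponential tail.
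- **(P2)** At supercritical parameters, the infinite component is unique and the percolation probability is continuous. In particular $\theta_r\to\theta$ as $r\to r_c$.
- **(P3)** At supercritical parameters, consider the points in a cube of side $s\to\infty$, and let $\log s\ll\phi\ll s$. With probability tending to 1, exactly one component has diameter above $\phi$. It has diameter at least $s/2$ and at least a constant times $s^d$ points.

By Theorem 1(b), the likelihood ratio of $P_a$ on a history is
$$L_a(T,U)=\lambda^{|T\cap A|}e^{-(\lambda-1)\operatorname{vol}(U\cap A)}.$$

**Lemma 1:** Whp under $P_a$, at every step of the main sweep and of each sweep started in $D\cap A$,
$$\log L_a(T,U)\le (h/\lambda)\,|T\cap A|+o(v).$$

**Proof:** Apply Theorem 1(b) under $P_a$, with $S=A$ and $\log\mu=v^{-1/3}$. By the maximal inequality, this martingale ever exceeds $\exp(v^{1/3})$ with probability at most $\exp(-v^{1/3})$. The Mecke formula lets us sum over the $\lambda v$ expected starting points. So whp $\lambda\operatorname{vol}(U\cap A)\ge|T\cap A|-O(v^{2/3})$ in all these sweeps. Substitute this into $L_a$. □

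Extend $D\cap A$ to a Poisson process $Y$ of intensity $\lambda$ on $\mathbb R^d$, and let $Y_r$ be its infinite $r$-component.

**Lemma 2:** Fix $r>r_c\lambda^{-1/d}$. Whp under $P_a$:

(a) No $r$-component of $D$ has more than $(\lambda\theta_r+o(1))v$ points in $A$. One of them, $C_r$, contains all but $o(v)$ of the $(\lambda\theta_r+o(1))v$ points of $Y_r\cap A$.

(b) If $r<r_c$, then $C_r$ lies within $(\log v)^2$ of $A$, and $\operatorname{vol}B(C_r,r)\le(\theta_r+o(1))v$. All but $o(v)$ points of $D\cap A$ are within $\log\log n$ of $C_r$.

**Proof:** The collar within $2(\log v)^2$ of $\partial A$ has volume $o(v)$, and whp has $o(v)$ points. For $r<r_c$, (P1) and a union bound show that no path in $D^0$ runs from within $r$ of $A$ to distance $(\log v)^2$ from $A$.

Call a location $y$ *far-reaching* if its $r$-component in $Y\cup\{y\}$ extends beyond distance $m$ from $y$. By the ergodic theorem, the fraction of such locations in $A$, and of such points in $Y\cap A$, converges to a number that decreases to $\theta_r$ as $m\to\infty$. Outside the collar, every location of $A$ within $r$ of a component of diameter above $2m$ is far-reaching. Smaller components have $o(v)$ points in $A$. This gives the upper bounds.

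Choose finitely many open cubes in $A_0$ whose union is connected and has volume above $1-\epsilon$, and scale them into $A$. Apply (P3), with $\phi=(\log v)^2$, in each cube and in a subcube of each overlap. The large components then join into one component $C_r$. It contains every point of $Y_r$ lying deeper than $2\phi$ in a cube. Finally, $Y_r$ has density $\lambda\theta_r$, and the points of $Y$ within $m$ of $Y_r$ have density tending to $\lambda$ as $m\to\infty$. Let $\epsilon\to0$. □

From now on, fix $r_0\in(r_c,2r_c)$, which will be taken close to $r_c$. Let $G$ be the $r_0$-component of $D$ that contains the largest $r_0$-component of $D^0$. By (P3), whp $|G|$ is of order $n$. Put
$$R=(\log\log n)^{3/4},\qquad K=\lceil(\log n)^{1/(4d)}\rceil .$$
The next proof adapts an argument of Chayes, Chayes and Newman [14].

**Lemma 3:** Whp, under $P$ and under $P_a$, the following hold within distance $\log n$ of $a$ and of $0$. Every ball of radius $R/2$ contains a data point. From every data point, Prim's algorithm reaches $G$ within $K$ steps, using edges of length at most $R$. Hence a cluster that has a point there and misses $G$ has at most $K$ points and $\delta\le R$.

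**Proof:** Put $\ell=(\log\log n)^2$ and $m=(\log n)^{1/(5d^2)}$. In the cubes of side $(\log n)^3$ centered at $a$ and $0$, whp:

1. every ball of radius $R/2$ meets $D^0$;
2. every cube of side $4m$ holds at most $K$ points;
3. every $r_0$-connected subset of $D^0$ of diameter at least $\ell/2$ lies in $G$.

Items 1 and 2 are Poisson tail bounds. Item 3 is (P3), applied in these cubes with $\phi=\ell/3$ and in $\Lambda$ with $\phi=(\log n)^2$. Apply item 1 to a ball touching the current tree from outside at its rightmost point. It shows that all the edges considered below are at most $R$.

Start at $x$, and let $Q_k$ be the cube of half-side $4k\ell$ about $x$, for $1\le k\le m/(4\ell)$. Let $z$ be the first selected point outside $Q_k$. Condition on the data in $Q_k$ and on the sweep up to $z$, and suppose that no edge so far exceeds $R$.

Let $e$ be the outer normal of a face beyond which $z$ lies. Each swept ball has its center $y$ in $Q_k$ and radius at most $\min(R,|z-y|)$. Also $|z+te-y|^2\ge|z-y|^2+t^2$ for $t\ge0$. So for some $\gamma$ of order $1/R$, the cubes of side $\gamma$ centered at $z+jr_0e/2$, for $1\le j\le\lceil4R/r_0\rceil$, are unexamined. So is the half-space that begins at the near face of the last cube.

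Say that trial $k$ succeeds if two things happen. First, all these cubes meet $D^0$. Second, a point of the last cube lies in an $r_0$-connected subset of $D^0$ that has diameter at least $\ell/2$, lies in the half-space, and stays within sup-distance $\ell$ of that point.

The second event has probability at least $\frac12\lceil\ell/\gamma\rceil^{-d}$. Indeed, take the large component given by (P3) in a cube of side $\ell$, and consider which $\gamma$-cell holds its lowest point in direction $e$. Some cell does so with at least this probability, and we translate that cell. The trial therefore succeeds with conditional probability at least $\exp(-O(R\log R))=(\log n)^{-o(1)}$.

Each trial is determined by the data in $Q_{k+1}$. So the probability that all trials fail, with no edge above $R$, is at most $\exp(-m(\log n)^{-o(1)})$. We sum this over the $O((\log n)^d)$ expected starting points. A success puts $z$ in $G$ by item 3, within $K$ steps by item 2. □

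Our lower bounds use the usual truncated second moment argument.

**Lemma 4:** Let $\hat L_a$ be the likelihood ratio of $P_a$ on a $\sigma$-field $\mathcal H$ that does not depend on $a$. Suppose that $E\hat L_a\hat L_b=1$ for $|a-b|>\log n$. Suppose also that $\hat L_a\le n^{1-\epsilon}$ whp under $P_a$, for a fixed $\epsilon>0$. Then $\bar P$ and $P$ are indistinguishable on $\mathcal H$.

**Proof:** The average over $a$ of $\hat L_a1\{\hat L_a\le n^{1-\epsilon}\}$ has mean $1-o(1)$ and second moment at most $1+O(n^{-\epsilon}(\log n)^d)$. So it tends to 1 in $L^2(P)$. The discarded part has mean $o(1)$. □

## 4 Clusters *versus* the Full Data

We first formalize the problem-dependent condition of [1].

**Definition 3:** A *filter* is a measurable rule that receives the coordinates of a cluster $C$ and the number $\delta(C)$, and either discards $C$ or reports a location. It discards all clusters larger than some bound $o(n)$. Reports made under $P$ are *false*. A procedure *finds* $A$ if some report is within $\log n$ of $a$. □

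A size bound is needed because $D$ itself is a cluster. Let $I(k,s)=k\log(k/s)-k+s$ for $s<k$, and $I(k,s)=0$ otherwise. Put $t_n=\log n+3\log\log n$.

**Procedure ScoreClusters**$(D,H)$

> **FOR** each cluster $C$ with at least two points **DO**
>
> &emsp;set $B_C=B(C,\max(\beta(C),H))$ and $k=|D\cap B_C|-1$;
>
> &emsp;**IF** $k\le(\log n)^2$ **AND** $I(k,\operatorname{vol}B_C)\ge t_n$ **THEN** report a point of $C$.

The procedure does not use $\lambda$, $c$ or $A_0$. For $H=0$ it is a filter, since then $k=|C|-1$.

**Theorem 2:** ScoreClusters makes at most $1/\log n$ false reports on average. With $H=0$, it finds $A$ whp if $c\theta h>1$. With $H=\log\log n$, it finds $A$ whp if $ch>1$. If $ch<1$, then $\bar P$ and $P$ are indistinguishable.

**Proof:** For a prescribed $C$, the set $B_C$ is fixed, and $D\cap B_C$ decides whether $C$ is a cluster. By the Mecke formula and a change of intensity on $B_C$,
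$$E\sum_{|C|\ge2}\mu^{|D\cap B_C|}e^{-(\mu-1)\operatorname{vol}B_C}$$
equals the expected number of such clusters at intensity $\mu$. This is at most $\mu n$.

Fix $k$, let $s$ solve $I(k,s)=t_n$, and take $\mu=k/s$. Each reported cluster with this $k$ contributes at least $\mu e^{t_n}$ to the sum. So there are at most $ne^{-t_n}$ of them on average. Now sum over $k$.

Under $P_a$, apply Lemma 2 with $r<r_c$ close to $r_c$. For $H=0$, the cluster $C_r$ has $k=(\lambda\theta_r+o(1))v$ and volume at most $(\theta_r+o(1))v$. Its score is at least $(\theta_rh-o(1))v$. For $H=\log\log n$, it has $k=(\lambda+o(1))v$ and volume at most $(1+o(1))v$. Its score is at least $(h-o(1))v$.

Finally, $\log L_a(D,\Lambda)=(h+o(1))v$ whp under $P_a$, so the last claim follows from Lemma 4. □

**Theorem 3:** Let $c\theta h<1$. Every filter with at most $n^{o(1)}$ expected false reports finds $A$ with probability tending to 0, on average over $a$.

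**Proof:** Choose $r_0$ and $\epsilon>0$ with $c\theta_{r_0}h<1-2\epsilon$. By the Mecke formula, the mean measure of the pairs $(C,\delta(C))$ under $P_a$ has density at most
$$\lambda\,L_a\big(C,B(C,\delta(C))\big)\tag{1}$$
with respect to the one under $P$. The extra factor $\lambda$ accounts for the nearest outside point.

If $C$ misses $A$, then (1) is at most $\lambda$. Otherwise, the sweep from a point of $C\cap A$ selects $C$ and one more point, and has then swept exactly $B(C,\delta(C))$. A cluster of size $o(n)$ lies inside $G$ or misses $G$. So Lemmas 2 and 3 give $|C\cap A|\le(\lambda\theta_{r_0}+o(1))v$. By Lemma 1, whp (1) is at most $n^{1-\epsilon}$ for every eligible cluster. Hence
$$P_a(\text{the filter finds }A)\le o(1)+n^{1-\epsilon}\,E\,\#\{\text{reports within }\log n\text{ of }a\}.$$
The average of the last expectation over $a$ is at most $n^{-1+o(1)}$. □

## 5 The Volume Plot *versus* the Full Data

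A test that reads a whole plot can combine distant parts of the string. We now show that this does not move the threshold.

*Pause* the sweep when, for the first time, more than $\sqrt n$ points have been selected and $\rho$ reaches $r_0$ without meeting a point. (If this never happens, pause at the end.) Denote the selected set, swept set and history by $T_*$, $U_*$ and $\mathcal F_*$.

By Lemma 3, whp the sweep enters $G$ within $K$ steps, while still inside $B(0,\log n)$. It then lists $G$ and pauses. So Lemmas 1 and 2 give, whp under $P_a$,
$$\log L_a^*\le(\theta_{r_0}h+o(1))v,\qquad\text{where }L_a^*=L_a(T_*,U_*).\tag{2}$$
Theorem 1(b), applied to the union of two disjoint regions, gives
$$EL_a^*L_b^*=1\qquad\text{for }|a-b|>\log n.\tag{3}$$

After the pause, an edge longer than all edges since the pause opens a new *block* of consecutive points. The other points of a block are attached within it by shorter edges. So each block is a cluster that misses $T_*$, and its opening edge has length $\delta$.

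**Theorem 4:** If $c\theta h>1$, a test on the volume plot separates $\bar P$ from $P$ with vanishing errors. If $c\theta h<1$, the two laws of the volume plot are indistinguishable.

**Proof:** Reject when some $k\le(\log n)^2$ consecutive entries have a sum $s$ with $I(k,s)\ge t_n$. By Theorem 1(a) and the Chernoff bound, this has probability $O(1/\log n)$ under $P$. By Theorem 1(c) and Lemma 2, it happens whp under $P_a$ if $c\theta h>1$.

Now choose $r_0$ with $c\theta_{r_0}h<1$. Renumber the states so that the pause is state 0. Let $\mathcal F_i$ be the full history, and let $\mathcal O_i$ be generated by $\mathcal F_*$ and the subsequent volumes $s_1,\dots,s_i$. The plot is $\mathcal O_\infty$-measurable. By (2), (3) and Lemma 4, the average of $L_a^*$ tends to 1 in $L^1(P)$. So it suffices to show that $P_a$ and $L_a^*\cdot P$ are indistinguishable on $\mathcal O_\infty$.

*Step 1: truncation.* Let $W_i$ be the longest edge since the pause, with $W_0=r_0$. Define the *front*
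$$\Gamma_i(\rho)=\{y\in\Lambda\setminus U_i:\operatorname{dist}(y,T_i)=\rho\}.$$
Call a state *exposed* if its current block has a point within $R$ of $A$. Call it *live* if it and all earlier states satisfy:

1. $W_i\le R$;
2. $\Gamma_i(\rho)$ has area at least $n^{5/6}$ for $W_i<\rho\le R$;
3. at most $(\log n)^{d+1}$ selected points are within $\log n$ of $a$;
4. if the state is exposed, its block has at most $K$ points.

Whp under $P_a$, conditions 2–4 hold as long as condition 1 does. Condition 3 is a Poisson bound, and condition 4 is Lemma 3.

For condition 2, tile $\Lambda$ by cubes of volume of order $n^{1/10}$. Whp each tile holds $O(n^{1/10})$ points and contains an empty ball of radius $R+1$. Thus $G$ meets order $n^{9/10}$ tiles disjoint from $B(0,\log n)$. Each such tile contains two balls of a fixed radius, one within $r_0$ of $G$ and one farther than $R$ from $D$. All the parallel segments joining these balls cross the front, because $U_i\subseteq B(T_i,W_i)\cup B(0,\log n)$. So each tile contributes at least a constant area.

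Let $A^{(i)}=A\cap B(T_i,R)$ at live states, and $A^{(i)}=\emptyset$ otherwise. Put $Z_0=1$ and
$$Z_{i+1}=Z_i\,\lambda^{1\{x_{i+1}\in A^{(i)}\}}\exp\big(-(\lambda-1)\operatorname{vol}(A^{(i)}\cap U_{i+1}\setminus U_i)\big).$$
This is a $P$-martingale dominated by $\lambda^{|D\cap A|}$. By Lemma 3, whp $A\subseteq B(T_i,R)$ at the first step whose radius exceeds $R$. Hence $L_a^*Z_\infty=L_a(D,\Lambda)$ whp under $P_a$. Both sides are probability densities, so $P_a$ is indistinguishable from $L_a^*Z_\infty\cdot P$. It remains to show that $M_i=E[Z_i\mid\mathcal O_i]$ stays close to 1.

*Step 2: visits to $A$ cannot be predicted.* Under $P$, the law of $s_{i+1}$ given $\mathcal F_i$ depends only on $\mathcal O_i$, by Theorem 1(a). Therefore
$$E[X\mid\mathcal O_i]=E[X\mid\mathcal O_j]\quad\text{for }i\ge j\text{ and }\mathcal F_j\text{-measurable }X.\tag{4}$$

Given $\mathcal F_i$ and $s_{i+1}=s$, the radius is determined. By the coarea formula, the new point is uniform on the front. Consider a live state, and the event that the next step opens a block, with an edge at most $R$, within $\frac12\log n$ of $a$. By conditions 2 and 3, its conditional probability is at most $\eta=n^{-4/5}$.

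Let $N_i$ be the event that state $i$ is live and exposed. On $N_i$, the current block was opened by such a step, from a state $j$ with $i-K\le j<i$. Moreover $Z_i\le\lambda^KZ_j$. So (4) gives
$$E[Z_i1_{N_i}\mid\mathcal O_i]\le K\lambda^K\eta\,\max_{j\le i}M_j.\tag{5}$$

*Step 3: small increments.* Let $f_i(s)=P(x_{i+1}\in A^{(i)}\mid\mathcal F_i,\ s_{i+1}=s)$. A point of $A^{(i)}$ either opens a block or joins an exposed one, so $f_i\le\eta+1_{N_i}$. Also
$$E[Z_{i+1}/Z_i\mid\mathcal F_i,\ s_{i+1}=s]=\big(1+(\lambda-1)f_i(s)\big)\exp\Big(-(\lambda-1)\int_0^sf_i\Big).$$
This differs from 1 by at most $(\lambda-1)(1+s)(\eta+1_{N_i})$. Since $K\lambda^K=n^{o(1)}$, (4) and (5) give
$$|M_{i+1}-M_i|\le(1+s_{i+1})\,n^{-4/5+o(1)}\max_{j\le i}M_j.$$

Stop $M$ when it first exceeds 2. There are at most $n+1$ steps on average, so its expected quadratic variation is at most $n^{-3/5+o(1)}$, uniformly given $\mathcal F_*$. By Doob's inequality, $M_\infty\to1$ in probability. As $M_\infty$ is nonnegative with conditional mean 1, we get $E[\,|M_\infty-1|\mid\mathcal F_*]\to0$ uniformly. Multiplying by $L_a^*$ and taking expectations completes the proof. □

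## 6 Edge Distances *versus* Volumes

Edge distances do not record how much the swept balls overlap. This costs a further fixed fraction of the evidence.

**Theorem 5:** There is $\kappa=\kappa(d,\lambda)>0$ such that, if $c(\theta h-\kappa)<1$, the laws of the edge-distance plot under $\bar P$ and $P$ are indistinguishable.

The *profile* of a block is the list of edge lengths that selected its points. After the pause, the plot is the set $\Xi$ of all profiles, sorted by first entries. The shortest edge leaving a block ends in $T_*$ or in an earlier block. So Prim's algorithm, started in a block, runs through a chain of whole blocks until it meets $T_*$.

We need one local configuration. Put $g=r_c/10$, and let $\iota>0$ be a small constant. Let $\Omega$ be the set of unit vectors within $30^\circ$ of $e_1$, and let $b$ be a multiple of $g$.

**Definition 4:** A set $T$ has a *room* of radius $b$ at $u$ if it has the following two parts.

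- *Wall:* $T$ meets every cell, of a fixed grid with cells of diameter $g$, that lies in the shell $b<|x-u|<b+3r_c$.
- *Spike:* $T\cap B(u,b)$ consists of exactly one point within $\iota$ of each $u-jge_1$, for $0\le j<b/g$. The point for $j=0$ is the *tip*. □

The wall and spike together are $r_c$-connected. We use two properties.

**(R1)** If the wall belongs to $T_*$, its shell is swept and no later edge crosses it. Indeed, two points on opposite sides are each closer to the wall than to each other. So the unselected points inside and outside produce their profiles separately.

**(R2)** At fixed supercritical parameters with radius in $[r_c,2r_c]$, a room joined to the infinite component occurs at $u$ with probability at least $e^{-O(b^d)}$. Indeed, the spike depends only on $B(u,b)$. The wall, and an infinite path from the shell avoiding $B(u,b)$, are increasing events outside that ball. The latter has at least the percolation probability, and the Harris inequality applies.

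**Proof of Theorem 5:**

*Step 1: erasing directions.* Call the history *standard* if some $U_j$ lies in $B(0,\log n)$ and all later edges before the pause are at most $r_0$. This holds whp under $P_a$.

In a standard history, a *hinge* is a room of radius $10r_c$ for $T_*\setminus\{z\}$, together with the extra point $z=y+\zeta\omega\in T_*$. Here $y$ is the tip, $\zeta\in[g/2,g]$ and $\omega\in\Omega$. We count only rooms in $\Lambda\setminus B(0,2\log n)$ centered on a fixed lattice of spacing $30r_c$.

The only points of $T_*$ within $r_0$ of $z$ are on the spike. For a spike point $y'\ne y$, the edge $zy'$ is the longest side of the obtuse triangle $zyy'$, so it is never chosen. Hence changing $\omega$ changes neither the order nor the edge lengths before the pause. Let $\mathcal H$ be $\mathcal F_*$ with all hinge directions erased. The plot is a function of $(\mathcal H,\Xi)$.

For a hinge at $u$, let $V_u(\omega)$ be the volume of the part of $B(z,r_0)$ farther than $r_0$ from the spike. By the density in Theorem 1, the directions are independent given $\mathcal H$, under both laws. Under $P$ they have densities $p_u\propto e^{-V_u}$. Call their densities under $P_a$ $q_u$. Then $q_u\propto e^{-\lambda V_u}$ for rooms inside $A$, and $q_u=p_u$ for rooms missing $A$. The likelihood ratio on $\mathcal H$ satisfies
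$$\log\hat L_a=\log L_a^*-\sum_u\log\frac{q_u(\omega_u)}{p_u(\omega_u)}.\tag{6}$$

The function $V_u$ is not constant. To see this, take an exactly straight spike. At $\omega=e_1$, we have $V_u=\operatorname{vol}(B(z,r_0)\setminus B(y,r_0))$. At $30^\circ$, the triangle formed by $z$, $y$ and $y'=y-ge_1$ has circumradius at most $2g<r_0$. Then $B(z,r_0)\cap B(y',r_0)$ has a part of positive volume outside $B(y,r_0)$, so $V_u$ is smaller. By continuity and compactness, for small $\iota$ the relative entropy of $q_u$ with respect to $p_u$ is at least some $\kappa_1>0$ for rooms inside $A$. This is uniform over $r_0\in[r_c,2r_c]$.

Apply the argument of (R2) and the ergodic theorem to $Y$ at radius $r_c$. Whp $A$ contains a positive density of hinge patterns joined to $Y_{r_c}$. By Lemmas 2 and 3, all but $o(v)$ of them lie in $C_{r_c}\subseteq G$. So there are at least $\kappa_2v$ hinges inside $A$, with $\kappa_2>0$ independent of $r_0$.

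Given $\mathcal H$, the sum in (6) has $O(v)$ independent bounded terms, with nonnegative means under $P_a$. Put $\kappa=\kappa_1\kappa_2$. By (2) and Chebyshev's inequality, whp
$$\log\hat L_a\le(\theta_{r_0}h-\kappa+o(1))v.$$
For $|a-b|>\log n$, the ratios $L_a^*$ and $L_b^*$ depend on disjoint sets of directions. So (3) gives $E\hat L_a\hat L_b=1$. Choose $r_0$ with $c(\theta_{r_0}h-\kappa)<1$. By Lemma 4, the average of $\hat L_a$ tends to 1 in $L^1(P)$.

It remains to show that $P_a$ and $Q_a=\hat L_a\cdot P$ give indistinguishable laws to $(\mathcal H,\Xi)$.

*Step 2: near and far profiles.* From $D\sim P_a$ we build $D'\sim Q_a$ with the same $\mathcal H$. First delete $D^1\setminus T_*$. Then, in each hinge whose ball meets $A$, redraw the direction from $p_u$ and redraw the unselected points at intensity 1. The two sets agree outside $B(a,\frac14\log n)$.

Whp, in both sets, every block with a point within $\log n$ of $a$ has its profile in
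$$\mathcal M=\{(w_1,\dots,w_k):\ k\le K,\ r_0<w_1\le R,\ w_2,\dots,w_k<w_1\}.$$
For $D$ this is Lemma 3. After the deletion, a block is also a cluster of $D^0$, with at least as large a $\delta$ there, so Lemma 3 for $D^0$ applies. By (R1), the redrawing affects only the insides of $O(v)$ rooms of bounded size, and whp each holds at most $K$ points.

Let $J=B(a,\frac12\log n)$. In either set, reveal $\mathcal F_*$ and all points outside $J$. From each unselected point of $B(a,\log n)\setminus J$, run a sweep until it meets $T_*$, allowing at most $K$ steps and radius $R$. Let $T'$ be the set of all revealed points, and let $\Xi_{\rm far}$ be the set of profiles computed from $T'$ alone.

By Lemma 3, whp all these sweeps reach $T_*$ and avoid $B(a,\frac14\log n)$. So they agree in $D$ and $D'$, and so does $\Xi_{\rm far}$. Whp $T'\setminus T_*$ is a union of blocks whose shortest outgoing edges end in $T'$. For blocks met by a sweep, this follows from the chain description above. For blocks outside $B(a,\log n)$, an outgoing edge ending in $J$ would leave an empty ball of radius $R/2$ in $B(a,\log n)\setminus J$.

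Hence whp $\Xi=\Xi_{\rm far}\cup\Xi_{\rm near}$, where $\Xi_{\rm near}$ is produced by resuming the sweep from $T'$. Abandon this last sweep, dropping the current profile, if that profile leaves $\mathcal M$ or more than $(\log n)^{d+1}$ points of $B(a,\log n)$ have been revealed. Whp this changes nothing.

Let $\pi$ be the measure $\prod_jw_j^{d-1}dw_j$ on $\mathcal M$. Its mass is at most $n^{o(1)}$. Under either law, the unrevealed points are conditionally Poisson in a subset of $J$, with intensity at most $\lambda$. So each new edge has conditional density $O((\log n)^{d+1}w^{d-1})$ at lengths $w\le R$. Since $K\log\log n=o(\log n)$, each near profile has conditional density at most $n^{o(1)}$ with respect to $\pi$, given everything revealed before it.

*Step 3: the far profiles hide the near ones.* Take $b=g\lceil10KR/g\rceil$, so that $b^d=o(\log n)$. Consider $n^{1-o(1)}$ disjoint cubes of side $(\log n)^3$, all farther than $2\log n$ from $a$ and $0$. By (R2), each has probability at least $n^{-o(1)}$, independently, of containing a central room of radius $b$ joined to an $r_0$-path of diameter above $(\log n)^2$. By (P3), whp these rooms belong to $G$. So $T_*$ has $n^{1-o(1)}$ disjoint rooms far from $a$, under both laws.

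Given $\mathcal F_*$, the unselected points in these rooms are independent Poisson sets. Let $q=e^{-\operatorname{vol}B(u,b)}=n^{-o(1)}$. A room is empty of such points with probability at least $q$.

Suppose instead that these points form a path from the tip, with steps $w_j\omega_j$, where $(w_j)\in\mathcal M$ and $\omega_j\in\Omega$. Any two steps make an acute angle, and the wall is far away. So the path avoids $U_*$ and is a single block with profile $(w_j)$. This outcome has density at least $q|\Omega|^k\ge qn^{-1/4}$ with respect to $\pi$, where $|\Omega|$ is the area of $\Omega$.

We may therefore declare each room *free*, independently with probability $q$, so that a free room produces one profile with sub-probability law $n^{-1/4}\pi$ and otherwise produces nothing. Choose the first $\lceil n^{1/3}\rceil$ free rooms, which exist whp. By the usual Poisson approximation, their profiles are within total variation $n^{1/3-1/2+o(1)}$ of a Poisson process $\Pi$ with intensity $\alpha\pi$, where $\alpha\ge n^{1/12}$. By (R1), the contents of these rooms affect no other profile.

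Condition on all revealed data except those contents. Adding to $\Pi$ an independent profile with sub-probability density $f\le n^{o(1)}$ gives the likelihood ratio
$$1-\int f\,d\pi+\alpha^{-1}\sum_{\xi\in\Pi}f(\xi).$$
Its variance is $\alpha^{-1}\int f^2d\pi\le n^{-1/12+o(1)}$. Remove the near profiles one at a time, last first, conditioning each time on the earlier ones. The total variation cost is at most $(\log n)^{d+1}n^{-1/24+o(1)}\to0$.

So under each law, $(\mathcal H,\Xi)$ is indistinguishable from $(\mathcal H,\Xi_{\rm far})$. By Step 2, the latter pair is whp the same for $D$ and $D'$. □

## 7 Applications

**Dendrogram tests:** The edge-distance plot determines the MST edge lengths and the unlabeled single-linkage dendrogram with its heights. So Theorem 5 covers every test built from these, as well as the run-length test of [7]. For $c$ slightly above $1/(\theta h)$, all such tests are powerless, although a scan of the volumes from the same run of Prim's algorithm succeeds.

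**Significance of valleys:** Given $|D|$, the partial sums of the volume plot under $P$ are exactly the order statistics of a uniform sample on $[0,n]$. Any one-dimensional scan statistic therefore keeps its exact null law on this plot, in every dimension.

**Low contrast:** In the plane, $\theta\to0$ as $\lambda\downarrow1$ [15]. The best filter needs a region $1/\theta$ times as large as ScoreClusters needs with $H=\log\log n$. The loss from ignoring a cluster's neighbors is therefore unbounded as the contrast falls.

## 8 Discussion

In this model, the clusters of [1], judged one at a time, keep exactly the fraction $\theta$ of the evidence. The volume plot keeps the same fraction, and the edge-distance plot keeps strictly less. The clusters remain good candidates, since scoring them with their neighbors attains the threshold of the full data.

We have not determined the exact threshold of the edge-distance plot, and our $\kappa$ is far from optimized. The results assume Euclidean distance, a fixed dimension and contrast, and a known background intensity. They do not cover the overlapping sequence fragments or the iterated distance updates used in the applications of [1].

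## References

1. V. Olman, D. Xu, and Y. Xu. *Pac. Symp. Biocomput.*, 8:327–338, 2003.
2. J. A. Hartigan. *J. Amer. Statist. Assoc.*, 76:388–394, 1981.
3. M. D. Penrose. *J. Multivariate Anal.*, 53:94–109, 1995.
4. E. Arias-Castro and G. R. Grimmett. *Bernoulli*, 19:676–719, 2013.
5. E. Arias-Castro, E. J. Candès, and A. Durand. *Ann. Statist.*, 39:278–304, 2011.
6. G. Walther. *Ann. Statist.*, 38:1010–1033, 2010.
7. L. Galluccio, O. Michel, P. Comon, E. Slezak, and A. O. Hero. arXiv:0909.4395, 2009.
8. S. C. Wieland, J. S. Brownstein, B. Berger, and K. D. Mandl. *Proc. Natl. Acad. Sci. USA*, 104:9404–9409, 2007.
9. D. A. S. Fraser. *Ann. Math. Statist.*, 22:372–381, 1951.
10. L. Cucala. *Comput. Statist. Data Anal.*, 53:2843–2850, 2009.
11. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
12. M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.
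13. M. D. Penrose and A. Pisztora. *Adv. Appl. Probab.*, 28:29–52, 1996.
14. J. T. Chayes, L. Chayes, and C. M. Newman. *Comm. Math. Phys.*, 101:383–407, 1985.
15. R. Meester and R. Roy. *Continuum Percolation*. Cambridge University Press, 1996.
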